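# Optimal Communication Rounds for Weakly Convex Consensus Problems under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the alternating direction method of multipliers (ADMM) on nonconvex consensus problems usually combine smooth local functions with the Kurdyka–Łojasiewicz (KL) property. This paper determines how many communication rounds are needed when the local functions are weakly convex, possibly nonsmooth, and have bounded curvature and subgradient jumps, and the objective satisfies a KL inequality on its initial sublevel set. A restarted classical ADMM needs a number of rounds given by an explicit integral of the desingularizing function. For regular desingularizing functions (of exponent at least 1/2 in the smooth case), large condition numbers and high dimension, we prove matching lower bounds. They hold for every randomized protocol, even with unlimited local computation and exponentially long messages. With nonsmooth nonconvex agents and KL exponent θ ∈ (0,1), accuracy ε takes order ε^(−max{θ, 3θ−1}) rounds. If one of two nonsmooth agents need not be weakly convex, exponentially many bits are necessary even for exponent zero.

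## 1. Introduction

The consensus problem with regularization is

$$\min_{x\in\mathbb R^n}\ F(x)=\frac1N\sum_{i=1}^N f_i(x)+g(x),\tag{1}$$

where agent $i$ holds the possibly nonconvex function $f_i$. A coordinator holds the convex function $g$, which may include a constraint. ADMM gives every agent its own variable and works with

$$\min\ \frac1N\sum_{i=1}^N f_i(x_i)+g(x_0)\quad\text{s.t. } x_i=x_0,\quad i=1,\dots,N.\tag{2}$$

Each iteration solves local subproblems exactly and exchanges a few vectors. The natural cost is therefore the number of communication rounds.

Hong et al. [2] and Li and Pong [3] analyzed nonconvex ADMM with smooth blocks, and Chao et al. [4] added inertia. Liu and Dang [1] proposed a multiblock inertial ADMM for (2) and studied its convergence for smooth $f_i$ under the KL property. Their experiment reports a gain from inertia. It uses two nonsmooth local blocks, $\ell_{1/2}$ and $\ell_1$, which their assumptions exclude. More recently, Lin et al. [5] treated two nonsmooth blocks under a subtransversality condition.

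For the proximal point method, a KL exponent $\theta$ gives finite, linear or sublinear convergence according as $\theta=0$, $0<\theta\le1/2$ or $\theta>1/2$ [6]. Yue et al. [7] and Masiha et al. [8] proved lower bounds for smooth functions under such inequalities, and Li and Pan [9] proved lower bounds for nonsmooth weakly convex functions. These results count first-order oracle calls, so they do not cover exact subproblem solves. The multi-round bounds of Arjevani and Shamir [10] and Sun and Hong [11] restrict how iterates are formed, and [10] asks for bounds without such restrictions. The unrestricted bounds in [12] count bits rather than rounds.

Two questions thus arise from [1]. How much can inertia, or any other device, gain under the KL property? What does that property still guarantee when several blocks are nonsmooth?

This paper answers both for a KL inequality that holds on the whole initial sublevel set. Let $\mu$ be the agents' weak convexity modulus, $L$ their upper curvature, and $G$ a bound on their subgradient jumps. Let $\varphi$ be the desingularizing function and $\Delta$ the initial gap. Put

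$$\mathcal S(\varepsilon)=\int_\varepsilon^\Delta\Big(\sqrt{L/s}\,\varphi'(s)+\sqrt{L\mu}\,\varphi'(s)^2\Big)ds,\qquad \mathcal N(\varepsilon)=G\int_\varepsilon^\Delta\Big(\frac{\varphi'(s)}s+\mu\,\varphi'(s)^3\Big)ds.\tag{3}$$

Theorem 1 shows that a restarted ADMM without inertia needs essentially $\mathcal S+\mathcal N$ rounds. Theorem 2 shows that both terms are necessary for all protocols, for regular $\varphi$, large condition numbers and high dimension. The bound by $\mathcal S$ also requires exponent at least $1/2$. In this regime, no inertial variant can improve the worst case by more than a constant factor.

For $\mu>0$ and $\varphi$ a large multiple of $s^{1-\theta}$, the number of rounds as $\varepsilon\to0$ is as follows.

| KL exponent | Smooth agents ($G=0$) | Nonsmooth agents ($G>0$) |
|---|---|---|
| $\theta=0$ | $O(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |
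| $0<\theta<1/2$ | $O(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-\theta})$ |
| $\theta=1/2$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2})$ |
| $1/2<\theta<1$ | $\Theta(\varepsilon^{1-2\theta})$ | $\Theta(\varepsilon^{1-3\theta})$ |

Corollary 1 gives the tight complexity of approximate stationarity without the KL property. Theorem 3 shows that weak convexity cannot be dropped.

Several tools are borrowed. A two-level consensus ADMM appears in [13], restarts under Łojasiewicz-type bounds in [14], and the ergodic ADMM estimate in [15]. Chains of variables are standard in oracle lower bounds [7, 16]. Our communication problem is a variant of pointer chasing [17], analyzed with the density-restoring partition of [18]. Theorem 3 adapts the hidden descent cone of [19]. The main new step is a nonsmooth chain, hidden among exponentially many decoys, that satisfies a prescribed KL inequality on the entire sublevel set.

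Section 2 states the assumptions. Section 3 analyzes the algorithm, Section 4 proves the lower bounds, Section 5 removes weak convexity, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, $\partial$ is the limiting subdifferential, and $[M]=\{1,\dots,M\}$. A function $f$ is $\mu$-weakly convex if $f+\frac\mu2\|\cdot\|^2$ is convex. We write $F^*=\inf F$ and call $F(x)-F^*$ the gap at $x$.

**Assumption 1.** Let $0\le\mu\le L$ and $G\ge0$.

(i) Each $f_i:\mathbb R^n\to\mathbb R$ is $\mu$-weakly convex, and for all $x,y$ and $\xi\in\partial f_i(x)$,

$$f_i(y)\le f_i(x)+\langle\xi,y-x\rangle+G\|y-x\|+\tfrac L2\|y-x\|^2.\tag{4}$$

(ii) The function $g$ is proper, closed and convex. All participants know a point $x^0$ with gap at most $\Delta$.

Inequality (4) holds, for example, for the sum of an $L$-smooth function and a $G/2$-Lipschitz function. The case $G=0$ is that of smooth agents.

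**Assumption 2 (KL property).** The function $\varphi$ is continuous and concave on $[0,\Delta]$, with $\varphi(0)=0$. It is continuously differentiable on $(0,\Delta]$, with $\varphi'>0$. Whenever $0<F(x)-F^*\le\Delta$,

$$\varphi'(F(x)-F^*)\operatorname{dist}(0,\partial F(x))\ge1.\tag{5}$$

We write $\gamma(s)=1/\varphi'(s)$, which is nondecreasing.

**Definition 1.** For $\theta\in[0,1)$, the function $\varphi$ is *$\theta$-regular* if $s^\theta\varphi'(s)$ is nondecreasing.

Positive multiples of $s^{1-\theta}$ are $\theta$-regular. Regularity implies

$$\gamma(2s)\le2\gamma(s),\qquad \frac{s'}{\gamma(s')}\le\Big(\frac{s'}s\Big)^{1-\theta}\frac s{\gamma(s)}\quad(s'\le s).\tag{6}$$

**Definition 2.** In each round of a *protocol*, every participant broadcasts a bit string of a length fixed in advance. The string may depend arbitrarily on its own function, $x^0$, the earlier messages and shared randomness. At the end, a designated participant outputs a point.

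**Lemma 1.** *If $M\le e^{n\eta^2/4}$, there are unit vectors $u(1),\dots,u(M)\in\mathbb R^n$ with $|\langle u(a),u(b)\rangle|\le\eta$ for $a\ne b$.*

*Proof.* Take independent uniform vectors in $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the failure probability is at most $M(M-1)e^{-n\eta^2/2}<1$. □

## 3. Algorithm and Convergence Analysis

A *run* has an anchor $\bar x\in\operatorname{dom}g$ and positive parameters $\lambda\ge\mu$ and $\gamma$. Set

$$\ell=1+\sqrt{L/\lambda}+G/\gamma,\qquad \rho=\lambda\ell,\qquad K=\lceil600\ell\rceil,\qquad d=\gamma^2/(24\lambda),$$

$$\phi_i=f_i+\tfrac\mu2\|\cdot-\bar x\|^2,\qquad \phi_0=g+(\lambda-\tfrac\mu2)\|\cdot-\bar x\|^2.$$

Starting from $x_i^0=\bar x$ and $y_i^0\in-\partial f_i(\bar x)$, the run performs $K$ classical ADMM steps:

$$\begin{cases}x_0^{k+1}=\operatorname{argmin}_x\big\{\phi_0(x)+\frac1N\sum_i\big(\langle y_i^k,x_i^k-x\rangle+\frac\rho2\|x_i^k-x\|^2\big)\big\},\\ x_i^{k+1}=\operatorname{argmin}_x\big\{\phi_i(x)+\langle y_i^k,x-x_0^{k+1}\rangle+\frac\rho2\|x-x_0^{k+1}\|^2\big\},\\ y_i^{k+1}=y_i^k+\rho(x_i^{k+1}-x_0^{k+1}).\end{cases}\tag{7}$$

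It returns $x^+=\frac1K\sum_{k=1}^Kx_0^k$. A run takes $O(\ell)$ rounds, with one vector in each message.

**Algorithm 1 (restarted ADMM).** Start with anchor $x^0$. For $s=\Delta,\Delta/2,\dots$, as long as $s>\varepsilon$, set $\gamma=\gamma(s/8)$ and $\lambda=\mu+\gamma^2/s$, and perform $\lceil2s/d\rceil$ runs. The output of each run is the next anchor.

For one run, let $\hat x$ minimize the $\lambda$-strongly convex function $\Psi=F+\lambda\|\cdot-\bar x\|^2$. Put

$$\delta=\Psi(\bar x)-\Psi(\hat x)\ge\tfrac\lambda2\|\bar x-\hat x\|^2.\tag{8}$$

**Lemma 2.** *Under Assumption 1, $F(x^+)\le F(\bar x)-\frac34\delta+\frac14d$.*

*Proof.* The optimality conditions of (7) are

$$-y_i^{k+1}\in\partial\phi_i(x_i^{k+1}),\qquad \frac1N\sum_i\big(y_i^{k+1}+\rho(x_i^k-x_i^{k+1})\big)\in\partial\phi_0(x_0^{k+1}).$$

For arbitrary vectors $y_i$, let $V_k=\frac1{2N}\sum_i(\rho\|x_i^k-\hat x\|^2+\rho^{-1}\|y_i^k-y_i\|^2)$. Convexity gives

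$$\begin{aligned}&\phi_0(x_0^{k+1})+\frac1N\sum_i\big(\phi_i(x_i^{k+1})+\langle y_i,x_i^{k+1}-x_0^{k+1}\rangle\big)-\Psi(\hat x)\\&\quad\le\frac1N\sum_i\big(\langle y_i-y_i^{k+1},x_i^{k+1}-x_0^{k+1}\rangle+\rho\langle x_i^k-x_i^{k+1},x_0^{k+1}-\hat x\rangle\big)\\&\quad=V_k-V_{k+1}-\frac\rho{2N}\sum_i\|x_i^k-x_0^{k+1}\|^2.\end{aligned}$$

Choose $y_i\in-\partial\phi_i(x^+)$, average over $k$, and use convexity again. This gives $\delta^+:=\Psi(x^+)-\Psi(\hat x)\le V_0/K$.

Choose $\hat\xi_i\in\partial\phi_i(\hat x)$ with $-\frac1N\sum_i\hat\xi_i\in\partial\phi_0(\hat x)$. The functions $B_i(x)=\phi_i(x)-\phi_i(\hat x)-\langle\hat\xi_i,x-\hat x\rangle$ are nonnegative, and their average is at most $\Psi(x)-\Psi(\hat x)$. For $\xi\in\partial\phi_i(x)$, a step of length $t$ against $\xi-\hat\xi_i$ and (4) give

$$0\le B_i(x)-t(\|\xi-\hat\xi_i\|-G)+Lt^2\qquad(t\ge0).$$

Hence $\|\xi-\hat\xi_i\|\le G+2\sqrt{LB_i(x)}$. Applying this at $\bar x$ and $x^+$, and using (8), we get

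$$\delta^+\le\frac1K\Big(\frac\rho\lambda\delta+\frac6\rho(G^2+L\delta+L\delta^+)\Big)\le\frac{7\delta+6\delta^++144d}{600}.$$

Thus $\delta^+\le(\delta+d)/4-d/200$. Finally, $F(x^+)\le\Psi(x^+)=F(\bar x)-\delta+\delta^+$. □

**Theorem 1.** *Under Assumptions 1 and 2, for $0<\varepsilon<\Delta$, Algorithm 1 returns a point with gap at most $\varepsilon$ within*

$$O\big(\log(2\Delta/\varepsilon)+\mathcal S(\varepsilon/16)+\mathcal N(\varepsilon/16)\big)$$

*rounds. The implied constant is absolute.*

*Proof.* Consider a run at level $s$ whose anchor has gap in $[s/4,s]$. We claim that $\delta\ge d$.

If the gap at $\hat x$ is at least $s/8$, then $2\lambda(\bar x-\hat x)\in\partial F(\hat x)$ and (5) give $2\lambda\|\bar x-\hat x\|\ge\gamma$. By (8), $\delta\ge\gamma^2/(8\lambda)\ge d$. Otherwise,

$$s/8\le F(\bar x)-F(\hat x)=\delta+\lambda\|\bar x-\hat x\|^2\le3\delta,$$

so $\delta\ge s/24\ge d$.

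By Lemma 2, such a run lowers the gap by at least $d/2$. A run that starts below $s/4$ ends below $s/2$. Hence the runs at level $s$ reduce a gap of at most $s$ to at most $s/2$. Since $\mu\le L$, they cost

$$O\Big(\frac{\lambda s\ell}{\gamma^2}\Big)=O\Big(1+\frac{\sqrt{Ls}+G}\gamma+\frac{\sqrt{L\mu}\,s}{\gamma^2}+\frac{G\mu s}{\gamma^3}\Big)$$

rounds. The nonconstant terms are bounded by a constant times the integrals in (3) taken over $[s/16,s/8]$. Summing over the levels completes the proof. □

**Remark 1.** Theorem 1 uses real messages. Suppose that $g=0$ and that the subgradients at $x^0$ are bounded independently of $n$, as in the hard instances below. The distances of the iterates from $x^0$, the Lipschitz constants of the steps (7), and the local Lipschitz constant of $\Psi$ are then bounded independently of $n$. The slack $d/200$ in Lemma 2 permits rounding to an accuracy independent of $n$. For fixed problem parameters, $O(n\log n)$ bits per message therefore suffice.

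## 4. Lower Bounds for Arbitrary Protocols

### 4.1. A Chain Hidden among Decoys

Fix integers $T$ and $q$, and put $M=q^3$. For $j=1,\dots,T+1$, *link* $j$ is a list of $q$ entries. Each entry is a pair consisting of a left and a right label in $[M]$. Player 1 holds the odd links and player 2 holds the even links.

Under $\mathbb P_0$, all entries and hidden positions $\iota_j\in[q]$ are independent and uniform. Entry $\iota_j$ of link $j$ is *true*, and the others are *decoys*. Let $a_j$ be the right label of the true entry, with $a_0=1$. Let $\mathcal E_j$ be the event that its left label is $a_{j-1}$.

Write $\mathbb P_k$ for $\mathbb P_0$ conditioned on $\mathcal E_1\cap\dots\cap\mathcal E_k$, an event of probability $M^{-k}$. Inputs are drawn from $\mathbb P=\mathbb P_{T+1}$.

An input is *clean* if, for each $t\le T$, the label $a_t$, the right decoy labels of link $t$ and the left decoy labels of link $t+1$ are all distinct. This fails with probability at most $2(T+1)/q$.

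**Lemma 3.** *Suppose that the players alternately send $S\le T$ messages of at most $B\le\sqrt q$ bits, starting with player 1, and that the transcript determines guesses $\hat a_t$. For fixed $T$, the probability that $\hat a_t=a_t$ for some $t>S$ tends to zero as $q\to\infty$, uniformly over protocols.*

*Proof.* Fix the protocol's randomness. We maintain a record under which the possible inputs form a product $\mathcal A_1\times\mathcal A_2$. Some entries are *exposed*, and these are constant on the product. Each $\mathcal A_i$ is *dense*: under its uniform distribution, any $p$ unexposed entries take prescribed values with probability at most $(2/M^2)^p$.

At step $k$, the speaker owns link $k$. Add $\iota_k$, the true entry of link $k$, and the message to the record. Given $\iota_k$, this divides the speaker's set $\mathcal A$ into at most $2^BM^2$ parts.

Subdivide each part as follows. In its current remainder $\mathcal R$, choose a largest set $I$ of unexposed entries that takes some value with probability at least $(2/M^2)^{|I|}$. The empty set is allowed. Split off the inputs having that value, expose $I$ in this cell, and repeat with the remainder. Maximality makes every cell dense. Record the cell that contains the input.

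We first bound the number of exposed entries. If $\mathcal A$ has $p$ unexposed entries, the ratio $|\mathcal A|M^{-2p}$ is at most one, and initially it equals one. A step multiplies it by at least $2^{|I|}|\mathcal R|/|\mathcal A|$. Counting within each part shows that $|\mathcal R|/|\mathcal A|<2^{-B}M^{-T-4}$ has $\mathbb P_0$-probability at most $M^{-T-2}$. Hence, except with $\mathbb P_k$-probability $S/M$, at most

$$Z=S\big(B+(T+4)\log_2M\big)$$

entries are exposed.

Let $\mathcal B_k$ be the event that $k$ is the first step after which the true entry of some link $j>k$ is exposed. Under $\mathbb P_k$, the positions $\iota_j$ with $j>k$ are uniform and independent of the record at step $k$. Thus $\mathbb P_k(\mathcal B_k)\le Z/q+S/M$.

Now fix a record at step $k$ and all positions such that $\mathcal B_k$ occurs. These determine $\mathcal E_1,\dots,\mathcal E_k$. The listener owns links $k+1,k+3,\dots$, and their true entries are unexposed. Given the speaker's input, the events $\mathcal E_{k+1},\dots,\mathcal E_{T+1}$ prescribe $T+1-k$ of the labels in those entries. By density, their conditional $\mathbb P_0$-probability is at most $2^{T+1}M^{-(T+1-k)}$. Therefore

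$$\mathbb P(\mathcal B_k)\le2^{T+1}\mathbb P_k(\mathcal B_k).$$

If no $\mathcal B_k$ occurs, all true entries beyond link $S$ are unexposed. Each continuation $(a_{S+1},\dots,a_{T+1})$ of the chain then has conditional $\mathbb P_0$-probability at most $(2/M^2)^{T+1-S}$. At most $(T+1)M^{T-S}$ continuations agree with a guess. The same change of measure bounds the total success probability by

$$2^{T+1}\big(SZ/q+(S^2+T+1)/M\big),$$

which tends to zero. □

### 4.2. The Hard Functions

Split $x\in\mathbb R^n$ into layers $x_0,\dots,x_T$, each of dimension at least $\lfloor n/(T+1)\rfloor$. In this section, subscripts on $x$ denote layers. Fix weights $h_0\ge\dots\ge h_T>0$ with no two consecutive strict decreases, and put $h_{T+1}=0$. For a small absolute constant $c_0$, let

$$\chi=\frac{c_0}{T+1},\qquad \sqrt\eta=\frac{\chi h_T}{2(T+1)h_0}.\tag{9}$$

Use the vectors $u(a)$ of Lemma 1 in each layer. This permits $q$ to grow exponentially with $n$.

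Link $j$ defines a polytope in layers $j-1$ and $j$:

$$P_j=\operatorname{conv}\Big(\{0\}\cup\big\{(h_{j-1}u(a),h_ju(b)),\ (0,h_ju(b)):(a,b)\text{ in link }j\big\}\Big).$$

The second component of $P_{T+1}$ is omitted. Give player 2 also $P_0=\{h_0u(a_0)\}$ in layer zero.

Let $Y_i\subset\mathbb R^n$ be the product of player $i$'s polytopes. Let $Q_i$ project onto the layers $t$ for which player $i$ owns $P_t$. For parameters $0\le8\nu\le L'$ and $G'\ge0$ with $L'+G'>0$, define

$$\psi_i(x)=\min_{p\in Y_i}\Big\{\Phi(\|x-p\|)-\frac\nu2\|Q_ip\|^2\Big\},\qquad \Phi(d)=\frac{G'}2d+\frac{L'}2d^2.\tag{10}$$

These functions are semialgebraic, and $\psi_i$ depends only on player $i$'s input. Put $E=\psi_1+\psi_2$, $u_t=u(a_t)$ and $x^*=(h_tu_t)_t$.

Assume that the input is clean. For a given $x$, choose minimizers $p^i$ in (10), and put $d_i=\|x-p^i\|$ and $X=\|x-x^*\|$. In layer $t$, let $b_t$ be the component supplied by $P_t$ and $b_t'$ the component supplied by $P_{t+1}$. Put $r_t=b_t-b_t'$, so that $\|r\|=\|p^1-p^2\|$.

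Represent the chosen point of $P_j$ as a convex combination of its generators. Let $z_j$ be the total weight of the two true generators, and let $z_j'\le z_j$ be the weight of the first. Set $z_0=1$ and $w_j=1-z_j$. Then

$$b_t=h_tz_tu_t+\beta_t,\qquad b_t'=h_tz_{t+1}'u_t+\beta_t'.$$

The decoy parts satisfy $\|\beta_t\|\le h_tw_t$, $\|\beta_t'\|\le h_tw_{t+1}$ and

$$|\langle u_t,\beta_t\rangle|\le\eta h_tw_t,\quad |\langle u_t,\beta_t'\rangle|\le\eta h_tw_{t+1},\quad |\langle\beta_t,\beta_t'\rangle|\le\eta h_t^2w_tw_{t+1}.\tag{11}$$

Write $hw=(h_tw_t)_t$, $W=\max_jw_j$ and $\kappa_t=h_t(w_{t+1}-w_t)_+$. Taking the inner product of $r_t$ with $u_t$ gives $\kappa_t\le\|r_t\|+2\eta h_tW$. Since $W\le\sum_t\kappa_t/h_t$, it follows that $W\le2\sqrt{T+1}\,\|r\|/h_T$. Together with (9) and $\|b_t-x_t^*\|\le2h_tw_t$, this gives

$$\omega:=\sqrt\eta\,W\|h\|\le\chi\|r\|,\qquad \|\kappa\|\le2\|r\|,\qquad X\le d_1+d_2+2\|hw\|.\tag{12}$$

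In Lemmas 4–6, $C$ denotes an absolute constant that may change from line to line.

**Lemma 4.** *Each $\psi_i$ is $2\nu$-weakly convex and satisfies (4) with constants $L',G'$. The point $x^*$ minimizes $E$, with value $E^*=-\frac\nu2\|h\|^2$. For $v\in\partial E(x)$,*

$$\max\{\Phi(d_1),\Phi(d_2),\nu X^2/C\}\le E(x)-E^*\le\|v\|X+2\nu X^2.\tag{13}$$

*Proof.* The quadratic form $\frac{L'}2\|x-p\|^2+\nu\|x\|^2-\frac\nu2\|Q_ip\|^2$ is nonnegative, hence jointly convex. Partial minimization gives weak convexity.

The function $\Phi(\|\cdot-p^i\|)-\frac\nu2\|Q_ip^i\|^2$ majorizes $\psi_i$ and touches it at $x$. Thus every subgradient of $\psi_i$ at $x$ is a subgradient of this majorant, which proves (4).

Since $x^*\in Y_1\cap Y_2$ and

$$E(x)+\tfrac\nu2\|h\|^2=\Phi(d_1)+\Phi(d_2)+\tfrac\nu2\sum_t(h_t^2-\|b_t\|^2)\ge0,$$

the point $x^*$ is a minimizer with the stated value. Cleanliness gives $\langle b_t,b_t'\rangle\le h_t^2(z_t+\eta w_t)$, so

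$$(1-\eta)h_t^2w_t\le h_t^2-\|b_t\|^2+h_t\|r_t\|.$$

Hence $h_tw_t\le2(h_t^2-\|b_t\|^2)^{1/2}+2\|r_t\|$. With (12) and $\|r\|\le d_1+d_2$, this proves the lower bound in (13). The upper bound follows from weak convexity. □

The next lemma removes the decoys and leaves a scalar system.

**Lemma 5.** *Let $x\ne x^*$ and $v\in\partial E(x)$. There is $\Lambda>0$ such that*

$$\Lambda\ge L'/2,\qquad \Lambda\|r\|\ge G'/2-\|v\|,\qquad d_i\le\|r\|+\|v\|/\Lambda,\tag{14}$$

$$\Lambda\|r\|^2+\nu\sum_th_t^2z_tw_t\le2\|v\|(4\|hw\|+\|r\|).\tag{15}$$

*Put $J_t=\Lambda h_t\kappa_t$ and $J_{T+1}=0$. There are $e_j\ge0$ with $\|e\|\le C\|v\|$ and $\Lambda\|r\|\le\Lambda\|\kappa\|+\|e\|$ such that*

$$J_{j-1}-J_j+\tfrac\nu2h_j^2z_j\mathbf 1_{\{w_j>0\}}\le h_{j-1}e_j\qquad(1\le j\le T+1).\tag{16}$$

*Proof.* Write $v=\xi^1+\xi^2$ with $\xi^i\in\partial\psi_i(x)$. The majorant in Lemma 4 gives $x-p^i=\tau_i\xi^i$. Here $\tau_i=d_i/\Phi'(d_i)$ if $G'>0$, and $\tau_i=1/L'$ otherwise.

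If $\tau_1+\tau_2=0$, then $x=p^1=p^2$, and (12) gives $x=x^*$. So we may set $\Lambda=1/(\tau_1+\tau_2)$, and then

$$\xi^1=\Lambda(p^2-p^1)+\Lambda\tau_2v,\qquad \xi^2=\Lambda(p^1-p^2)+\Lambda\tau_1v.$$

Since $\|\xi^i\|\ge G'/2$ whenever $d_i>0$, this proves (14). In particular, $\Lambda\ge4\nu$.

Moving $x$ and $p^i$ together in (10) shows that $\xi^i+\nu Q_ip^i$ is normal to $Y_i$ at $p^i$. Therefore every feasible displacement $(\delta',\delta)$ of the chosen point of $P_j$ satisfies

$$\Lambda\langle r_{j-1},\delta'\rangle-\Lambda\langle r_j,\delta\rangle+\nu\langle b_j,\delta\rangle\le\|v_{j-1}\|\|\delta'\|+\|v_j\|\|\delta\|.\tag{17}$$

Terms in layer $T+1$ are zero. We also use the following consequence of (11), valid for every real $\zeta$:

$$\|\zeta u_t+\beta_t-\beta_t'\|^2\ge\tfrac12\zeta^2+\|\beta_t\|^2+\|\beta_t'\|^2-4\eta h_t^2W^2.\tag{18}$$

We apply (17) to three displacements.

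*(a) Move every link to $x^*$.* Summing (17) gives

$$\Lambda\|r\|^2+\nu\sum_t\langle b_t,x_t^*-b_t\rangle\le\|v\|(4\|hw\|+\|r\|).$$

By (11),

$$\langle b_t,x_t^*-b_t\rangle\ge(1-\eta)h_t^2z_tw_t-\eta h_t^2w_t^2-\|\beta_t\|^2.$$

By (18) and (12), the last two subtracted terms sum to at most $\|r\|^2+5\omega^2\le2\|r\|^2$. This proves (15).

*(b) Delete all decoys and replace $z_{t+1}'$ by $\min\{z_t,z_{t+1}\}$.* Put

$$\zeta_t=h_t(\min\{z_t,z_{t+1}\}-z_{t+1}'),\qquad \sigma_t^2=\zeta_t^2+\|\beta_t\|^2+\|\beta_t'\|^2.$$

Then $r_t-\kappa_tu_t=\zeta_tu_t+\beta_t-\beta_t'$ has norm at most $\sqrt3\,\sigma_t$, and $\kappa_t\zeta_t\ge0$. Summing (17) gives

$$\sum_t\big(\Lambda\langle r_t,r_t-\kappa_tu_t\rangle-\nu\langle b_t,\beta_t\rangle\big)\le\sqrt3\,\|v\|\|\sigma\|.$$

By (11) and (18), the first inner product is at least $\sigma_t^2/2-6\eta h_t^2W^2$. The second is at most $\sigma_t^2+\eta h_t^2z_tw_t$. Using (15), $\eta\le\chi$ and $\eta\|hw\|\le\omega$, we obtain

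$$\tfrac14\Lambda\|\sigma\|^2\le\sqrt3\,\|v\|\|\sigma\|+6\Lambda\chi^2\|r\|^2+10\chi\|v\|\|r\|.$$

Thus $\Lambda\|\sigma\|\le C(\|v\|+\chi\Lambda\|r\|)$.

*(c) In a single link with $w_j>0$, move the weight $w_j$ to the first true generator.* After division by $w_j$, the displacement is

$$(h_{j-1}u_{j-1}-\beta_{j-1}'/w_j,\ \ h_ju_j-\beta_j/w_j).$$

Its component in layer $t$ has norm at most $2h_t$, and its inner product with $u_t$ is within $\eta h_t$ of $h_t$. Hence (17) gives (16) with

$$e_j=e_{j-1}'+e_j',\qquad e_t'=2\|v_t\|+4\Lambda\sigma_t+\eta\Lambda\kappa_t,\qquad e_{T+1}'=0.$$

If $w_j=0$, then $J_{j-1}=0$ and (16) is immediate.

By construction, $\Lambda\|r\|\le\Lambda\|\kappa\|+\|e\|$ and $\|e\|\le C(\|v\|+\chi\Lambda\|r\|)$. Summing (16) over $j>t$ gives $\Lambda\kappa_t\le\sum_{j>t}e_j$. Hence $\Lambda\|r\|\le(T+2)\|e\|$. Since $\chi(T+2)\le2c_0$, a sufficiently small $c_0$ yields $\|e\|\le C\|v\|$. □

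For nonsmooth agents, the stiffness $\Lambda$ depends on the point. The next estimates hold whatever its value.

**Lemma 6.** *In Lemma 5, let $\nu>0$ and $k=\lceil\sqrt{2\Lambda/\nu}\,\rceil$. Then*

*(i) $\Lambda\|r\|\le Ck\|v\|$;*

*(ii) $\nu h_t\sqrt k\le C\|v\|$ for every $t\le T$ with $w_t>1/2$.*

*Proof.* Note that $3\le k\le2\sqrt{\Lambda/\nu}$. Extend $e$ by zero. We claim that

$$\Lambda\kappa_t\le\sum_{j=t+1}^{t+2k}e_j.\tag{19}$$

Suppose not. By (16) and $J_{T+1}=0$, we have $t+2k\le T$ and $J_i>0$ for $t\le i\le t+2k$. Thus $z$ decreases strictly there, and $w_j>0$ for $t<j\le t+2k$. For $t+k\le i<t+2k$, summing (16) gives

$$\Lambda h_i^2(z_i-z_{i+1})=J_i>\frac\nu2\sum_{j=t+1}^ih_j^2z_j\ge\frac\nu2h_i^2kz_{t+k}.$$

Dividing by $\Lambda h_i^2$ and summing over $i$ yields $z_{t+k}-z_{t+2k}>z_{t+k}$. This contradicts $z_{t+2k}\ge0$ and proves (19). Consequently $\Lambda\|\kappa\|\le2k\|e\|$, which gives (i).

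For (ii), let $\tau$ be the first index with $w_\tau>1/2$, and put $\bar h=h_{\tau-1}$. It suffices to bound $\nu\bar h\sqrt k$. By (19), each increment of $w$ up to index $\tau$ is at most $\sqrt{2k}\,\|e\|/(\Lambda\bar h)$. If this quantity exceeds $1/(2k)$, the bound follows from $\Lambda\ge\nu k^2/4$.

Otherwise, $\tau>k$ and $0<w_j\le1/2$ for $\tau-k\le j<\tau$. For these $j$, dividing (16) by $h_{j-1}$ gives

$$\Lambda\kappa_{j-1}-\Lambda\kappa_j+\nu h_j^2/(4h_{j-1})\le e_j.$$

At least $k/3$ of these indices have $h_j=h_{j-1}\ge\bar h$. Summing and using (19) gives $\nu k\bar h/12\le3\sqrt k\,\|e\|$. □

### 4.3. Choice of the Weights

Let $\varphi$ be $\theta$-regular. From now on, $C$ may depend on $\theta$. We choose a large absolute constant $C_1$ and then a small constant $\alpha=\alpha(\theta)$. The constants $C$ do not depend on $\alpha$.

Divide the layers into consecutive stages, indexed by finitely many levels $s=\Delta,\Delta/2,\dots$. Stage $s$ has $4m_s\ell_s$ layers, each of weight $D_s/\sqrt{\ell_s}$, and may be empty. There is one type of instance for each term in (3).

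| Type | $(L',G',\nu)$ | $\ell_s$ | $m_s$ | $D_s$ |
|---|---|---|---|---|
| S0 | $(L,0,0)$ | $\lceil\alpha\sqrt{Ls}/\gamma(s)\rceil$ | $1$ | $\alpha s/\gamma(s)$ |
| N0 | $(0,G,0)$ | $\lceil\alpha G/\gamma(s)\rceil$ | $1$ | $\alpha s/\gamma(s)$ |
| S1 | $(L,0,\mu/8)$ | $\lceil\sqrt{L/\mu}\rceil$ | $\lfloor\alpha^2\mu s/\gamma(s)^2\rfloor$ | $C_1\gamma(s)/\nu$ |
| N1 | $(\mu,G,\mu/8)$ | $\lceil\alpha G/\gamma(s)\rceil$ | $\lfloor\alpha^2\mu s/\gamma(s)^2\rfloor$ | $C_1\gamma(s)/\nu$ |

Type S0 is used only when $\sqrt s\,\varphi'(s)$ is nonincreasing. Types N0 and N1 are used only when $\alpha G\ge\gamma(\Delta)$. Types S1 and N1 are used only when some $m_s>0$. In all cases, $\ell_s$ is nondecreasing and $D_s$ is nonincreasing along the chain, so the weights meet the requirements of Section 4.2.

**Lemma 7.** *Let $0<\bar s\le\Delta$ and $\bar\gamma=\gamma(\bar s)$. Let $U$ consist of the layers in stages $s\ge\bar s$, and put $H^2=\sum_{t\notin U}h_t^2$. Let $\ell$ be the largest $\ell_s$ of a nonempty stage in $U$, with $\ell=1$ if $U$ is empty. If some $v\in\partial E(x)$ has $\|v\|\le3\bar\gamma$, then*

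$$X\le C(H+\ell^2\bar\gamma/L)\ \text{ for S0 and S1},\qquad X\le CH\ \text{ for N0 and N1}.$$

*Proof.* Assume $x\ne x^*$. For the N types, $\ell\bar\gamma\le2\alpha G$. With $\alpha$ small, (14) then gives $\|v\|\le G/4\le\Lambda\|r\|$. We first prove, for all types,

$$\|hw\|\le C(H+\ell\|r\|).\tag{20}$$

For S0 and N0, let $\|\cdot\|_s$ denote the norm on stage $s$. From $w_t\le\sum_{j<t}\kappa_j/h_j$, the Cauchy–Schwarz inequality and (6), each stage in $U$ satisfies

$$\|hw\|_s\le4\sum_{s'\ge s}\ell_{s'}\frac{D_s}{D_{s'}}\|\kappa\|_{s'}\le4\ell\sum_{s'\ge s}(s/s')^{1-\theta}\|\kappa\|_{s'}.$$

Young's convolution inequality and (12) give (20). This argument does not use $v$.

For S1 and N1, the integer $k$ of Lemma 6 is at least $\ell$. For S1 this follows from $\Lambda\ge L/2$. For N1 it follows from $G/4\le Ck\bar\gamma$ when $\alpha$ is small. On $U$ we have $\nu h_t\sqrt\ell\ge C_1\bar\gamma$. For large $C_1$, Lemma 6(ii) therefore gives $z_t\ge1/2$ on $U$.

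For $t\in U$ and $0\le i<\ell$,

$$h_tw_t\le h_{t-i}w_{t-i}+\sum_{j=t-\ell+1}^{t-1}\kappa_j,$$

where terms with negative indices vanish. Average over $i$, apply Young's inequality, and use (15):

$$\|hw\|_U\le\ell^{-1/2}\sum_{t\in U}h_tw_t+\ell\|\kappa\|\le\frac{2\nu}{C_1\bar\gamma}\sum_th_t^2z_tw_t+2\ell\|r\|\le\frac{12}{C_1}(4\|hw\|+\|r\|)+2\ell\|r\|.$$

Since $\|hw\|\le\|hw\|_U+H$, taking $C_1\ge96$ proves (20).

By (15) and (20), $\Lambda\|r\|^2\le C\bar\gamma(H+\ell\|r\|)$. For the S types, this gives $\ell\|r\|\le H+C\ell^2\bar\gamma/L$, while $d_i\le\|r\|+6\bar\gamma/L$. For the N types, it gives $G\|r\|\le C\bar\gamma H+C\alpha G\|r\|$. Thus $\ell\|r\|\le H$ for small $\alpha$, while $d_i\le2\|r\|$. In both cases, (12) and (20) complete the proof. □

**Theorem 2.** *For each $\theta\in[0,1)$ there are $A,c>0$ with the following property. Let $0\le\mu\le L$ and $G\ge0$, let $\varphi$ be $\theta$-regular, and let $0<\varepsilon\le\Delta/A$. There is $n_0$, depending on these data, such that the following holds for all $n\ge n_0$ and $N\ge2$.*

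*Suppose that a randomized protocol uses $R$ rounds and at most $2^{n/n_0}$ bits per round. Suppose that it reaches gap at most $\varepsilon$, with probability at least $1/2$, on every semialgebraic instance with $g=0$ that satisfies Assumptions 1 and 2. Then*

*(i) $R\ge c\,\mathcal N(\varepsilon)$, provided that $G\varphi'(\Delta)\ge A$;*

*(ii) $R\ge c\,\mathcal S(\varepsilon)$, provided that $\sqrt{L\Delta}\,\varphi'(\Delta)\ge A$ and $\sqrt s\,\varphi'(s)$ is nonincreasing.*

*Proof.* Take $A\ge1/\alpha$ large, and use all levels $s\ge A\varepsilon/2$. There are at least two. Use the N types for (i) and the S types for (ii).

Give each of $\psi_1,\psi_2$ to $\lfloor N/2\rfloor$ agents, and give the zero function to any remaining agent. Then $F$ equals $E$ times a factor in $[1/3,1/2]$. Assumption 1(i) holds by Lemma 4.

*Step 1: the initial gap.* Let $s$ be the first nonempty stage, and put $x_t^0=h_t(1-t/\ell_s)_+u_t$. Choosing $z_j=z_j'=(1-j/\ell_s)_+$ and no decoys in (10) gives

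$$E(x^0)-E^*\le2\Phi(D_s/\ell_s)+\tfrac\nu2\|h\|^2.$$

For S0 and N0 this is at most $\Delta$. For S1 and N1, we have $\|h\|^2\le C\alpha^2\Delta/\mu$, and $m_s\ge1$ gives $\gamma(s)^2\le\alpha^2\mu\Delta$. The bound is then at most $C\alpha\Delta\le\Delta$.

*Step 2: the KL inequality.* Suppose that (5) fails at a point with gap $\bar s$. Then Lemma 7 applies. We claim that

$$X\le C\alpha\bar s/\bar\gamma,\qquad \nu X^2\le C\alpha^2\bar s.\tag{21}$$

For S0 and N0, we have $\nu=0$, and (6) gives $H\le C\alpha\bar s/\bar\gamma$. For S0, also $\ell^2\bar\gamma/L\le4\alpha^2\bar s/\bar\gamma$.

For S1 and N1, either $H=0$ or there is a highest nonempty level $s<\bar s$. In the latter case $H^2\le C\alpha^2s/\mu$. Nonemptiness and (6) give $s/\mu\le(s/\gamma(s))^2\le(\bar s/\bar\gamma)^2$. Thus $H$ satisfies both bounds in (21).

It remains to bound $\ell^2\bar\gamma/L$ for S1. If $U$ is nonempty, the monotonicity in (ii) gives $\bar\gamma^2\le\alpha^2\mu\bar s$, and the term is at most $4\bar\gamma/\mu$. If $U$ is empty, the term equals $\bar\gamma/L$, and $\bar\gamma^2\le\alpha^2L\bar s$. Both bounds in (21) follow in either case.

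By (13) and (21), $E(x)-E^*\le C\alpha\bar s<\bar s$. This contradicts $F(x)-F^*=\bar s$. Hence every clean input satisfies Assumption 2.

*Step 3: an accurate point is close to $x^*$.* Let $s$ now be the last nonempty stage, and suppose that $E(x)-E^*\le3\varepsilon$. For S0 and N0, apply (20) with $H=0$. Together with (12) and (13), it gives

$$X\le C\ell_s(d_1+d_2)\le CD_s\sqrt{\varepsilon/s}.$$

For S1 and N1, (13) gives $X^2\le C\varepsilon/\mu$, while $m_sD_s^2\ge\alpha^2s/\mu$. For large $A$, all types therefore satisfy

$$X<\tfrac12\sqrt{m_s}\,D_s.\tag{22}$$

*Step 4: reduction to Lemma 3.* By (22), one of the last $m_s\ell_s$ layers has $\|x_t-h_tu_t\|<h_t/2$. Distinct code vectors are at distance at least one, so the code vector nearest to $x_t/h_t$ identifies $a_t$. This layer has $t\ge3(T+1)/4$.

The two players first follow the chain for at most $(T+1)/4$ messages, which determines $x^0$. They simulate the protocol with $2R$ further messages. They then announce the decoded labels with at most two more. For large $n_0$, all these messages have at most $\sqrt q$ bits.

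If $R+1<(T+1)/4$, fewer than $3(T+1)/4$ messages are used. A later label is then guessed with probability at least $\frac12\mathbb P(\text{clean})$, contradicting Lemma 3 for large $n_0$. Therefore

$$R+1\ge\sum_sm_s\ell_s.\tag{23}$$

*Step 5: summation.* Type N0 or S0 gives $R\ge1$, so $R\ge(R+1)/2$. It also bounds $\sum_sG/\gamma(s)$ or $\sum_s\sqrt{Ls}/\gamma(s)$, respectively, by a multiple of $R$.

Types N1 and S1 similarly bound the sums of $G\mu s/\gamma(s)^3$ and $\sqrt{L\mu}\,s/\gamma(s)^2$ over their nonempty stages. At an empty stage, $\mu s/\gamma(s)^2<\alpha^{-2}$, so these terms are at most $\alpha^{-2}$ times the corresponding terms for N0 and S0.

By (6), the integrands in (3) vary by a bounded factor on each dyadic interval. The levels extend below $A\varepsilon$. The sums therefore dominate the integrals up to a factor depending only on $\theta$. □

**Remark 2.** Under either hypothesis of Theorem 2, the logarithm in Theorem 1 is absorbed, and (6) allows $\varepsilon/16$ to be replaced by $\varepsilon$. The optimal order is therefore $\mathcal S$ under (ii) with $G=0$, and $\mathcal S+\mathcal N$ under both hypotheses. Under (i), it is $\mathcal N$ when $L=\mu$, and also as $\varepsilon\to0$ with the other data fixed, because then $\mathcal S=O(\mathcal N)$. Evaluating (3) gives the table in Section 1.

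For $\mu>0$, call $x$ *$\varepsilon$-stationary* if $2\mu\|x-\hat x\|\le\varepsilon$, where $\hat x$ minimizes $F+\mu\|\cdot-x\|^2$. This is the Moreau envelope criterion of [20].

**Corollary 1.** *Suppose only Assumption 1, with $\mu>0$ and $\mu\Del/\varepsilon^2$ larger than an absolute constant, where $\Del=\Delta$. The number of rounds needed to find an $\varepsilon$-stationary point is*

$$\Theta\Big(\frac{\sqrt{L\mu}\,\Delta}{\varepsilon^2}+\frac{G\mu\Delta}{\varepsilon^3}\Big).$$

*The lower bound holds for randomized protocols in high dimension, with bit limits as in Theorem 2.*

*Proof.* Perform runs with $\lambda=\mu$ and $\gamma=\varepsilon$, exchanging function values after each. Within $O(\Delta/d)$ runs, one lowers $F$ by less than $d/2$. For that run, Lemma 2 gives $\delta<d$, so its anchor is $\varepsilon$-stationary by (8).

For the lower bound, use S1 and N1 with $\gamma\equiv\varepsilon$ and the single level $\Delta$. If $\alpha G<\varepsilon$, the first term dominates up to a constant, and N1 is unnecessary. Step 1 above still applies.

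If $x$ is $\varepsilon$-stationary, then $E$ has a subgradient of norm at most $3\varepsilon$ at $\hat x$. Lemma 7 with $H=0$ gives $\|x-x^*\|\le C\varepsilon/\mu$. This implies (22) when $\mu\Delta/\varepsilon^2$ is large. Step 4 then gives (23), which is the required bound. □

## 5. A Block without Weak Convexity

The experiment in [1] pairs a convex nonsmooth block with a block that is not weakly convex. We show that this pattern admits no efficient guarantee based on Lipschitz and KL constants alone. The result concerns the pattern, not the particular $\ell_{1/2}$ model.

We use the unique disjointness theorem [21]. Two players hold subsets of $[M]$ with at most one common element. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(M)$ bits.

**Theorem 3.** *Let $N=2$, $g=0$ and $x^0=0$. Consider semialgebraic $11$-Lipschitz functions $f_1,f_2$ such that $f_2$ is convex, $F(0)-F^*=1/2$, and Assumption 2 holds with $\varphi(s)=3s$. For large $n$, any protocol that reaches gap at most $1/8$ with probability at least $1/2$ on all such instances exchanges $\Omega(e^{n/16})$ bits, whatever its number of rounds.*

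*Proof.* Write $x=(x',x'')\in\mathbb R\times\mathbb R^{n-1}$. Apply Lemma 1 with $\eta=1/2$ and $M=\lfloor e^{(n-1)/16}\rfloor$, and put $U_a=(1,u(a))$. Given sets $I_1,I_2\subset[M]$ with $I_1\cap I_2=\{a^*\}$, define

$$Y=\operatorname{conv}(\{0\}\cup\{U_b:b\in I_2\}),$$

$$f_1(x)=10\min_{a\in I_1}\operatorname{dist}(x,[0,U_a]),\qquad f_2(x)=10\operatorname{dist}(x,Y)-x'.$$

Then $2F=\min_{a\in I_1}E_a$, where $E_a=10\operatorname{dist}(\cdot,[0,U_a])+f_2$ is convex and vanishes at zero.

Fix $a$. Let $tU_a$ be the projection of $x$ onto the segment, and let $d_1,d_2$ be the distances from $x$ to the segment and to $Y$.

If $a\ne a^*$, the functional $\langle u(a),x''\rangle-x'/2$ is nonpositive on $Y$ and equals $t/2$ at $tU_a$. Its norm is $\sqrt5/2$. Hence $t\le\sqrt5(d_1+d_2)$ and $\|x\|\le5(d_1+d_2)$, so $E_a(x)\ge\|x\|$. If $a=a^*$, then

$$E_a(x)+1\ge9d_1+1-t\ge\|x-U_a\|/\sqrt2.$$

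Thus $U_{a^*}$ is the unique minimizer of $F$, with value $-1/2$. By convexity, the subgradients of each $E_a$ have norm at least $1/\sqrt2$ away from its own minimizer.

A Fréchet subgradient of $2F$ is a subgradient of every active $E_a$. At zero, the function $E_{a^*}$ is active. Therefore all Fréchet subgradients of $F$ away from $U_{a^*}$ have norm at least $1/(2\sqrt2)>1/3$. Passing to limits proves (5).

A point with gap at most $1/8$ has $E_{a^*}$ active and lies within $\sqrt2/4$ of $U_{a^*}$. It therefore identifies $a^*$. The players can run the protocol twice and check whether a decoded label lies in both sets. This solves unique disjointness with error at most $1/4$ and $O(\log M)$ additional bits. □

## 6. Conclusion

For weakly convex agents, the integrals (3) give the optimal number of rounds under the hypotheses of Theorem 2, and a restarted classical ADMM attains them. In that regime, inertia can improve only the constant in the worst case. Nonsmooth agents change the meaning of the KL exponent: a linear worst-case rate survives only at exponent zero. Without weak convexity, even that exponent leaves exponential communication cost.

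The lower bounds require high dimension, and Algorithm 1 uses $L,G,\mu,\Delta$ and $\varphi$. Low dimensions, unknown parameters, and desingularizing functions that are not regular are not settled here.

## References

[1] Y. Liu and Y. Dang, "Convergence analysis of multiblock inertial ADMM for nonconvex consensus problem," *Journal of Mathematics*, Article ID 4316267, 2023.

[2] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM Journal on Optimization*, vol. 26, pp. 337–364, 2016.

[3] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM Journal on Optimization*, vol. 25, pp. 2434–2460, 2015.

[4] M. Chao, Y. Zhang, and J. Jian, "An inertial proximal alternating direction method of multipliers for nonconvex optimization," *International Journal of Computer Mathematics*, vol. 98, 2021.

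[5] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[6] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Mathematical Programming*, vol. 116, pp. 5–16, 2009.

[7] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," arXiv:2212.13551, 2022.

[8] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak-Lojasiewicz conditions," arXiv:2606.28278, 2026.

[9] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," arXiv:2608.03246, 2026.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[11] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms," arXiv:1804.02729, 2018.

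[12] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[13] X. Du, S. Wu, K. H. Johansson, and A. I. Rikos, "CADMM-Prox: a bi-level consensus ADMM for non-smooth non-convex distributed consensus optimization," arXiv:2607.17495, 2026.

[14] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM Journal on Optimization*, vol. 30, pp. 262–289, 2020.

[15] B. He and X. Yuan, "On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, pp. 700–709, 2012.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: first-order methods," *Mathematical Programming*, vol. 185, pp. 315–355, 2021.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, pp. 211–219, 1993.

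[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proceedings of FOCS*, 2017.

[19] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *Journal of Machine Learning Research*, vol. 23, 2022.

[20] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, pp. 207–239, 2019.

[21] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, pp. 385–390, 1992.
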